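# When does smoothness start to help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoother functions are easier to learn in the limit of infinitely many samples. We determine when this advantage begins. For functions of $d$ variables whose directional derivatives are bounded up to order $\alpha$, we compute the minimax regression risk for all $n$ and $d$, up to constants that depend on neither. Until $n$ is exponential in $d$, it is the risk of Lipschitz functions, and on the Euclidean ball even the leading constants agree. After that point the classical rate holds, with a constant of order $1/d$. When $\alpha$ grows with $d$, the transition moves to $\alpha^{\Theta(d/\alpha)}$ samples, and it stops moving at $\alpha\approx\sqrt d$.

## 1 Introduction

A learning algorithm can only predict at new inputs if something is known about the target function. The most common assumption is that it has several bounded derivatives. Nonparametric statistics measures the value of this assumption by an exponent: with $\alpha$ derivatives in dimension $d$, the optimal squared error decays as $n^{-2\alpha/(2\alpha+d)}$.

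The exponent describes a limit in which $d$ is fixed. Cabannes and Vigogna [4] argued that high-dimensional learning takes place long before this limit, in a transitory regime, and asked how many samples it takes for smoothness to become useful. To answer, one has to compare the best possible risks with and without higher-order smoothness, at the same $n$ and $d$. This paper carries out that comparison.

**Related work.** The classical rate is due to Stone [16]; see also [9]. The lower bounds of [4] count polynomials, and suggest that order $\alpha$ cannot be used with fewer than $\binom{d+\alpha}{\alpha}$ samples. The same count governs kernel methods in high dimension [8].

The closest work is by Bizeul and Klartag [3]. For *Lipschitz* functions on the cube or in Gaussian space, they show that polynomial estimators attain the minimax order $\log d/\log n$ when $d^5\le n\le e^{c\sqrt d\log d}$. Liu [13] studies Lipschitz maps under product measures. Neither lower bound imposes higher-order smoothness.

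For Sobolev ellipsoids, preasymptotic approximation rates and polynomially decaying constants are known [11, 12]; see also [6]. Section 3.2 explains why these classes behave differently. Hinrichs, Novak, Ullrich and Woźniakowski [10] study deterministic integration under bounds on directional derivatives. Young [18] obtains dimension-explicit constants for *pointwise* estimation when $\alpha\le2$ and $\log n\gg d$.

**Contributions.** Our main finding is that derivatives beyond the first have no minimax value during an exponentially long transitory regime.

- We determine the order of the minimax risk for every fixed $\alpha$ and all $n,d$ (Theorem 1). Smoothness gains more than a constant factor if and only if $\log n/d\to\infty$.
- On the ball, we show that it does not even improve the leading constant below $e^{\theta_\alpha d}$ samples, with or without noise (Theorem 2).
- We locate the transition uniformly in $\alpha$, including $\alpha=\infty$ (Theorem 5).

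The main tool is a modification of a Gaussian field that has dimension-free bounds on any fixed number of derivatives (Theorem 3).

## 2 The Value of Smoothness

This section recalls the classical statement and then gives its dimension-explicit form.

### 2.1 Classical Rates

**Assumption 1.** The input space $\mathcal X$ is the cube $[-1,1]^d$ or the centered Euclidean ball of radius $\sqrt d$, and $\rho$ is its uniform distribution. The dataset $\mathcal D_n$ consists of $n\ge2$ independent pairs with $X_i\sim\rho$ and $Y_i=f^*(X_i)+\varepsilon\xi_i$, where the $\xi_i$ are standard Gaussian and independent of the inputs.

In both domains each coordinate has variance of order one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and
$$\|D^jf(x)\|=\sup_{|u|=1}|\partial_u^jf(x)|.$$
By Banach's theorem [2], this equals the supremum of $|\partial_{u_1}\cdots\partial_{u_j}f(x)|$ over unit vectors. For $\alpha\in\{1,2,\dots,\infty\}$, define
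$$\mathcal C^\alpha=\{f\in C^\alpha(\mathcal X):\ \|D^jf(x)\|\le1\text{ for all }x\in\mathcal X\text{ and }1\le j\le\alpha\},$$
$$R_\alpha=R_\alpha(n,d)=\inf_{f_n}\ \sup_{f^*\in\mathcal C^\alpha}\mathbb E\|f_n-f^*\|_\rho^2 .$$
The infimum is over all estimators. The risk is nonincreasing in $n$ and in $\alpha$. The Lipschitz risk $R_1$ is our baseline, and $R_\alpha/R_1$ measures what the additional derivatives bring.

**What remains open?** For fixed $d$, $\alpha$ and $\varepsilon>0$, the risk $R_\alpha$ has order $n^{-2\alpha/(2\alpha+d)}$ [16]. The usual lower bound, built from product bumps, loses a factor exponential in $d$, so it says little about $R_\alpha/R_1$ in high dimension. The polynomial lower bound of [4] puts no constraint on the size of the derivatives, so it does not apply to $\mathcal C^\alpha$.

### 2.2 Minimax Risk in Every Dimension

**Theorem 1 (Order of the risk).** *Let $\alpha<\infty$ and $\varepsilon>0$. For all $n\ge2$ and $d\ge1$, up to constants depending only on $\alpha$ and $\varepsilon$,*
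$$R_\alpha(n,d)\asymp\begin{cases}\min\Big\{1,\ \dfrac{\log(ed/\log n)}{\log n}\Big\}&\text{if }\log n\le d,\\[3mm]\dfrac1d\,n^{-2\alpha/(2\alpha+d)}&\text{if }\log n>d.\end{cases}$$
*In particular, for fixed $\alpha\ge2$, we have $R_\alpha/R_1\to0$ along a sequence of pairs $(n,d)$ if and only if $\log n/d\to\infty$.*

It was conjectured in [4, Appendix A.2] that the optimal constant in Stone's rate is exponentially bad. For a fixed order and unit derivative bounds, it is instead of order $1/d$. The exponential cost lies in the number of samples needed before the rate applies.

Theorem 1 leaves room for smoothness to gain a constant factor in the first regime. On the ball, the next result rules this out. Set
$$N_k=\binom{d+k}{k},\qquad\lambda_k=\frac{k(k+d)}d.$$

**Theorem 2 (No gain in the leading constant).** *Let $\mathcal X$ be the ball, fix $\varepsilon\ge0$, and let $k$ be the largest integer with $N_k\le n$. For every $\alpha<\infty$ there is $\theta_\alpha>0$ such that, if $d\to\infty$, $\log n/\log d\to\infty$ and $n\le e^{\theta_\alpha d}$, then*
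$$R_\alpha(n,d)\sim R_1(n,d)\sim\frac1{\lambda_k}.$$
*Conversely, if $n=\lfloor e^{\theta d}\rfloor$ for a fixed $\theta\ge\log3$, then $\limsup_{d\to\infty}R_2/R_1<1$.*

When in addition $\log n=o(d)$, the common value is $(1+o(1))\log(d/\log n)/\log n$.

*Proof sketch (details in Appendix B).* With $n$ samples one can estimate polynomials of degree about $k$, which approximate Lipschitz functions with squared error $1/\lambda_k$. Conversely, the samples reveal almost nothing about a Gaussian field whose correlation length is slightly below $\ell=\sqrt{d/\lambda_k}$. Normalize this field so that its gradient typically has length one. Its variance is then about $1/\lambda_k$, while its $j$-th derivative typically has norm of order $\ell^{1-j}$. The constraints with $j\ge2$ are therefore inactive until $\ell$ is of order one, which takes exponentially many samples. The difficulty is to replace "typically" by "everywhere" at no cost. ∎

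## 3 A Sharp Picture through Gaussian Fields

### 3.1 Core Construction

Let $F$ be the centered Gaussian field on $\mathbb R^d$, with smooth paths, defined by
$$\mathbb E[F(x)F(y)]=d^{-1}e^{-|x-y|^2/2}.$$
Since Pinsker [14], Gaussian priors have been the standard tool for ellipsoids, where there is one constraint to check. The class $\mathcal C^\alpha$ has constraints at every point, and $F$ violates them on rare peaks. We show that these peaks can be removed.

**Theorem 3 (Dimension-free pruning).** *For every integer $\alpha\ge1$ and every $A\ge1$, there is $M=M(\alpha,A)\ge1$ with the following property. In every dimension there are smooth random functions $F^\flat,F^\sharp$ on $\mathbb R^d$, measurable with respect to $F$, whose derivatives of orders $0,\dots,\alpha$ have norm at most $M$ everywhere, and such that:*

*(a) $F^\flat=\chi F$ with $0\le\chi\le1$. For each $x$, with probability at least $1-e^{-Ad}$, we have $F^\flat=F$ in a neighborhood of $x$.*

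*(b) $|\nabla F^\sharp|\le1$ everywhere, and $\mathbb E(F^\sharp(x)-F(x))^2\le M/d^2$ for each $x$. Moreover, $F^\sharp(x)$ is a fixed function of $(F^\flat,DF^\flat,D^2F^\flat)(x)$.*

*Proof sketch (details in Appendices A.2 and A.3).* A radial cutoff removes one isolated peak with dimension-free derivative bounds, but the derivatives of overlapping cutoffs add up. We therefore group nearby peaks into clusters, and remove each cluster at a scale where it is isolated. Clusters at scale $100^i$ have probability $e^{-\Omega(d2^i)}$, and the derivatives of their cutoffs are summable in $i$. We count clusters by embedded binary trees, an idea borrowed from percolation [15, 17]. Part (b) then normalizes the gradient by an explicit formula. ∎

The error in (b) is negligible compared with the variance $1/d$ of $F$. This is what yields the exact constant in Theorem 2.

The matching upper bounds use polynomial projection, as [3] does for $j=1$.

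**Proposition 4 (Polynomial estimation).** *For $\varepsilon\ge0$ and integers $1\le j\le\min(\alpha,k)$,*
$$R_\alpha\le\frac{\Gamma_j}{\lambda_k\lambda_{k-1}\cdots\lambda_{k-j+1}}+(8+4\varepsilon^2)\frac{dN_k}n,\qquad\Gamma_j=\frac1{(j-1)!}\prod_{i=0}^{j-2}(d+2i).$$
*Here $\Gamma_1=1$, $\Gamma_2=d$, and $\Gamma_j\le(3ed/j)^{j-1}$ for $j\le d$. Also, $R_1\le2+\varepsilon^2$.*

### 3.2 Scope of the Approach

Theorem 3 does not involve the input distribution. That distribution enters the lower bounds only through the spectrum of the Gaussian kernel in $L^2(\rho)$.

The norm used for derivatives does matter. Ours says that the restriction of $f$ to every line has derivatives bounded by one. Sobolev norms instead bound the sum of squares of all partial derivatives of a given order. This replaces $\Gamma_j$ by $1$ and gives a preasymptotic squared error of order $k^{-\alpha}$, in agreement with [11]. However, such a bound allows the Hessian only a bounded number of eigenvalues of order one. Theorem 1 shows that the early gain comes from this additional structure.

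If one bounds each partial derivative separately, the resulting class lies between $\mathcal C^\alpha$ and $d^{\alpha/2}\mathcal C^\alpha$. Our lower bounds remain valid for it, and its constant in Stone's rate is still at most polynomial in $d$.

### 3.3 Length of the Transitory Regime

Stone's exponent avoids the curse of dimensionality only when $\alpha$ grows with $d$. The next result covers this case.

**Theorem 5 (Threshold for every order).** *Let $\varepsilon>0$. There are $c,C>0$, depending only on $\varepsilon$, such that the following holds for all $d\ge1$ and $\alpha\in\{1,2,\dots,\infty\}$. Put*
$$a=\min(\alpha,\lceil\sqrt d\,\rceil),\qquad T=\frac da\log(ea).$$

*(i) If $2\le n\le e^{cT}$, then $R_\alpha\ge c\,R_1/\log(e+\log n)$.*

*(ii) If $n\ge e^{CT}$, then $R_\alpha\le Ce^{-a}R_1$.*

Below the threshold, smoothness gains at most a factor of order $\log\log n$. Above it, the gain is exponential in $a$.

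Proposition 4 explains the formula. The $j$-th derivative becomes useful when the affordable degree $k$ exceeds both $j$ and a multiple of $d/j$. The first condition is the one identified in [4]. The second dominates for all $j<\sqrt d$. Hence the first derivatives to become useful are those of order about $\sqrt d$, and they require $\exp(\Theta(\sqrt d\log d))$ samples. Derivatives of bounded order are the last.

## 4 Conclusion

Bounds on finitely many directional derivatives improve on a Lipschitz bound only after $e^{\Theta(d)}$ samples. Bounds on all of them shorten the wait to $\exp(\Theta(\sqrt d\log d))$. These limits hold for every estimator, so they cannot be attributed to the use of kernel methods.

**Future work.** We do not know whether the factor $\log\log n$ in Theorem 5 is needed when $\alpha$ grows; Theorem 1 removes it for fixed $\alpha$. Our value of $\theta_\alpha$ is very small, and the exact exponent at which $R_2$ separates from $R_1$ remains to be found. Exact constants on the cube are also open.

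## A General Tools

We use three standard facts.

- *Borell–TIS inequality* [1]. If $S$ is the supremum of a bounded centered Gaussian process with variances at most $\sigma^2$, then $\mathbb P(S>\mathbb ES+t)\le e^{-t^2/2\sigma^2}$ for $t>0$.
- *Sudakov–Fernique inequality* [1]. If the $L^2$ increments of one centered Gaussian process dominate those of another, so does its expected supremum.
- *Gaussian rate–distortion bound* [5]. If $Z\sim\mathcal N(0,\mu)$, then every $\hat Z$ satisfies $\mathbb E(Z-\hat Z)^2\ge\mu e^{-2I(Z;\hat Z)}$, where $I$ is mutual information.

### A.1 Proof of Proposition 4

**Approximation.** Let $\Pi_k$ be the orthogonal projection in $L^2(\rho)$ onto polynomials of degree less than $k$, with $\Pi_0=0$. Put $e_k(f)=\|f-\Pi_kf\|_\rho$. We claim that, for $f\in C^1(\mathcal X)$ and $k\ge1$,
$$\lambda_k\,e_k(f)^2\le\sum_{i=1}^de_{k-1}(\partial_if)^2.\tag{1}$$

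Let $W(x)=\operatorname{diag}(1-x_i^2)$ on the cube and $W(x)=I-xx^\top/d$ on the ball. Then $0\preceq W\preceq I$, and $W$ annihilates the normal vector at the boundary. The classical operator $\mathcal L=-\operatorname{div}(W\nabla)$ [7] is therefore symmetric. It does not raise degrees, so it preserves each space of orthogonal polynomials of a given degree.

Modulo lower degrees, $\mathcal L$ multiplies a monomial $x^\nu$ of degree $r$ by $\lambda_r$ on the ball, and by $\sum_i\nu_i(\nu_i+1)\ge\lambda_r$ on the cube. Hence, if $f$ is a polynomial and $q=f-\Pi_kf$,
$$\lambda_k\|q\|_\rho^2\le\langle q,\mathcal Lq\rangle_\rho=\langle\nabla q,W\nabla q\rangle_\rho.$$

The vector field $P=\Pi_{k-1}\nabla f-\nabla\Pi_kf$ has degree at most $k-2$, so $\operatorname{div}(WP)$ is orthogonal to $q$. Integration by parts gives $\langle\nabla q,WP\rangle_\rho=0$, and thus
$$\langle\nabla q,W\nabla q\rangle_\rho=\langle\nabla q,W(\nabla f-\Pi_{k-1}\nabla f)\rangle_\rho.$$
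Cauchy–Schwarz and $W\preceq I$ prove (1) for polynomials. They are dense in $C^1(\mathcal X)$, so the claim follows.

Iterating (1) yields
$$\lambda_k\cdots\lambda_{k-j+1}\,e_k(f)^2\le\int\|D^jf\|_{\rm HS}^2\,d\rho,$$
where $\|\cdot\|_{\rm HS}^2$ is the sum of the squares of the $d^j$ entries.

**Comparison of norms.** Let $\Theta$ be a symmetric $j$-tensor with $\|\Theta\|\le1$, and let $\gamma\sim\mathcal N(0,I_d)$. The Hermite component of degree $j-1$ of the vector $\Theta(\gamma,\dots,\gamma,\cdot)$ has second moment $(j-1)!\,\|\Theta\|_{\rm HS}^2$. Therefore
$$(j-1)!\,\|\Theta\|_{\rm HS}^2\le\mathbb E|\gamma|^{2(j-1)}=\prod_{i=0}^{j-2}(d+2i),$$
that is, $\|\Theta\|_{\rm HS}^2\le\Gamma_j$. The stated bound on $\Gamma_j$ follows from $(j-1)!\ge(j/e)^{j-1}$.

**Estimation.** Let $(\varphi_r)$ be an orthonormal basis of the range of $\Pi_k$; it has at most $N_k$ elements. Set
$$f_n=Y_n+\sum_r\varphi_r\cdot\frac1{n-1}\sum_{i<n}(Y_i-Y_n)\varphi_r(X_i).$$
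Given $(X_n,Y_n)$, this estimator has mean $\Pi_kf^*$. Since $|f^*(x)-f^*(y)|\le2\sqrt d$, each coefficient has expected conditional variance at most $(4d+2\varepsilon^2)/(n-1)$. Adding the squared bias proves the main bound.

Finally, the constant estimator $Y_1$ has risk $2e_1(f^*)^2+\varepsilon^2\le2+\varepsilon^2$. ∎

### A.2 Proof of Theorem 3(a)

**Local estimates.** Let $\omega\sim\mathcal N(0,I_d)$ and $|u_1|,\dots,|u_j|\le1$. The spectral representation of $F$ and Hölder's inequality give
$$\operatorname{Var}(\partial_{u_1}\cdots\partial_{u_j}F(x))=\frac1d\,\mathbb E\prod_i\langle\omega,u_i\rangle^2\le\frac{(2j-1)!!}d\le\frac{j^j}d,\tag{2}$$
with $0^0=1$.

Put $U_j(z)=\sup_{|y-z|\le1}\|D^jF(y)\|$ and $b_j=(j+1)^{j/2+1}$. Consider $Z(y,u)=\partial_u^jF(y)$ for $|y-z|\le1$ and $|u|\le1$. By (2), its $L^2$ increments are at most $b_jd^{-1/2}(|y-y'|+|u-u'|)$.

Compare it with $b_j\sqrt{2/d}\,(\langle\gamma,y\rangle+\langle\gamma',u\rangle)$, where $\gamma,\gamma'$ are independent standard Gaussian vectors. Sudakov–Fernique gives $\mathbb E\sup Z\le2\sqrt2\,b_j$. Since $\mathbb E\sup|Z|\le2\,\mathbb E\sup Z+\mathbb E|Z(z,0)|$,
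$$\mathbb EU_j(z)\le7(j+1)^{j/2+1}.\tag{3}$$

For unit vectors $u,u'$ and $j,j'\le\alpha$, we also have
$$|\operatorname{Cov}(\partial_u^jF(y),\partial_{u'}^{j'}F(y'))|\le C_\alpha d^{-1}e^{-|y-y'|^2/4}.\tag{4}$$
Indeed, this covariance is $d^{-1}e^{-|y-y'|^2/2}$ times a fixed polynomial in $\langle u,u'\rangle$, $\langle u,y-y'\rangle$ and $\langle u',y-y'\rangle$.

**Bad points.** Let $r_i=100^i$, and fix a maximal $r_i$-separated set $\mathcal Z_i\subset\mathbb R^d$. Every point is within $r_i$ of $\mathcal Z_i$. By comparing volumes, a ball of radius $tr_i$ contains at most $(2t+1)^d$ points of $\mathcal Z_i$.

Write $U=\max_{0\le j\le\alpha}U_j$. For a level $H$ chosen below, define:

- $B_0=\{z\in\mathcal Z_0:U(z)>H\}$;
- $B_{i+1}$, the set of $z\in\mathcal Z_{i+1}$ for which there are $z',z''\in B_i$, both within $2r_{i+1}$ of $z$, with $|z'-z''|\ge10r_i$.

We claim that $H=H(\alpha,A)$ can be chosen so that
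$$\mathbb P(z\in B_i)\le e^{-(A+5)d2^i}\qquad\text{for all }i\ge0,\ z\in\mathcal Z_i.\tag{5}$$

If $z\in B_i$, unfolding the definition gives a binary tree rooted at $z$. It satisfies the distance conditions above, and its $2^i$ leaves belong to $B_0$. Given its parent, a node has at most $401^d$ possible positions. There are thus at most $401^{2d2^i}\le e^{12d2^i}$ candidate trees.

Fix one. A node of level $h$ is within $2(r_1+\dots+r_h)\le3r_h$ of its leaves. Two leaves whose last common ancestor has level $h+1$ are therefore at least $4r_h$ apart, and their unit balls are at least $2r_h$ apart. Each leaf has $2^h$ such partners.

Let $S$ be the sum of $U$ over the leaves. It is a supremum of centered Gaussian variables, each of which is a sum of one signed directional derivative per leaf. By (4), their variances are at most
$$2^iC_\alpha d^{-1}\Big(1+\sum_{h\ge0}2^he^{-r_h^2}\Big)\le C'2^i/d.$$
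After enlarging $C'=C'(\alpha)$, (3) also gives $\mathbb ES\le C'2^i$.

If all leaves belong to $B_0$, then $S>H2^i$. For $H>C'$, Borell–TIS bounds the probability of this event by $\exp(-(H-C')^2d2^i/2C')$. Choosing $H$ with $(H-C')^2/2C'\ge A+17$ and summing over trees proves (5).

Let $E_i(x)$ be the event that $B_i$ has a point within $15r_i$ of $x$. By (5),
$$\sum_{i\ge0}\mathbb P(E_i(x))\le\sum_{i\ge0}31^de^{-(A+5)d2^i}\le e^{-Ad}.\tag{6}$$
By Borel–Cantelli, almost surely only finitely many $E_i(0)$ occur. We work on this event, and set $\chi=0$ on its complement.

**The cutoff.** Call $z\in B_i$ *isolated* if no $z'\in B_i$ satisfies $10r_i\le|z-z'|\le100r_i$. Let $S_i$ be a maximal $10r_i$-separated set of isolated points. We select it greedily along a fixed enumeration of $\mathcal Z_i$, so that it is measurable. By isolation, distinct points of $S_i$ are more than $100r_i$ apart.

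Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes below $13^2$ and equals one above $14^2$. Define
$$\chi_i(x)=\prod_{z\in S_i}\zeta\big(|x-z|^2/r_i^2\big),\qquad\chi=\prod_{i\ge0}\chi_i,\qquad F^\flat=\chi F.$$

Near any point, at most one factor of $\chi_i$ differs from one. Differentiating along a line gives $\|D^j\chi_i\|\le(C_\alpha/r_i)^j$ for $0\le j\le\alpha$.

If $E_i(x)$ fails, then $\chi_i=1$ on the ball of radius $r_i$ around $x$. Taking $x=0$ shows that the product defining $\chi$ is locally finite. Taking a general $x$ and using (6) gives the probability bound in (a). Leibniz's rule gives
$$\|D^j\chi\|\le\Big(\sum_iC_\alpha/r_i\Big)^j\le(2C_\alpha)^j.$$

**Derivative bounds.** If $\max_{j\le\alpha}\|D^jF(x)\|\le H$, then $\|D^jF^\flat(x)\|\le H(1+2C_\alpha)^j$ for $j\le\alpha$.

Otherwise, a point $z_0\in\mathcal Z_0$ within distance one of $x$ belongs to $B_0$. Whenever $z_i\in B_i$ is not isolated, choose $z_{i+1}\in\mathcal Z_{i+1}$ within $r_{i+1}$ of $z_i$. Both $z_i$ and the point that prevents its isolation lie within $2r_{i+1}$ of $z_{i+1}$, so $z_{i+1}\in B_{i+1}$.

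Along this sequence, $|z_i-x|\le2r_i$. The sequence must stop, since otherwise $E_i(0)$ would occur for all large $i$. Its last point is isolated, hence within $10r_i$ of $S_i$. Then $x$ is within $12r_i$ of $S_i$, and $F^\flat$ vanishes near $x$. ∎

### A.3 Proof of Theorem 3(b)

Let $f=F^\flat$ be given by part (a) with $\alpha+2$ in place of $\alpha$. All constants below depend only on $\alpha$ and $A$. Put
$$s=|\nabla f|^2,\qquad p=\frac2{1+s},\qquad b=\langle\nabla p,\nabla f\rangle,\qquad w=pf\exp\Big(-\frac{bf}{2p}\Big).$$

For a unit vector $u$ and smooth $\phi$, Banach's theorem gives $|\partial_u^j\nabla\phi|\le\|D^{j+1}\phi\|$. Apply the product and chain rules along lines. They show that $s$, $p$ and $1/p$ have bounded derivatives of orders $0,\dots,\alpha+1$, and that $b$ and $w$ have bounded derivatives of orders $0,\dots,\alpha$. In particular, $|f|\le C|w|$.

Differentiating $w$ and expanding the exponential gives, uniformly on $\mathbb R^d$,
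$$\nabla w=p\nabla f+f(\nabla p-b\nabla f)+O(f^2).$$
Let $q=(1-s)/(1+s)$. Then $p^2s=1-q^2$ and $p(1-s)=2q$, so
$$|\nabla w|^2=1-q^2+4qbf+O(f^2)\le1+4b^2f^2+O(f^2)\le1+\beta^2w^2$$
for a constant $\beta>0$. Consequently,
$$F^\sharp=\beta^{-1}\operatorname{arsinh}(\beta w)$$
satisfies $|\nabla F^\sharp|\le1$. It has bounded derivatives up to order $\alpha$, and it is a pointwise function of $(f,Df,D^2f)$.

Since $|p-1|\le|s-1|$, we have $|F^\sharp-f|\le C|f|(|s-1|+|f|)$. At a fixed point, $F(x)\sim\mathcal N(0,1/d)$ and $\nabla F(x)\sim\mathcal N(0,I_d/d)$ are independent. The event that $f=F$ near $x$ therefore contributes at most
$$C\,\mathbb E\big[F(x)^2(|\nabla F(x)|^2-1)^2+F(x)^4\big]=5C/d^2$$
to $\mathbb E(F^\sharp(x)-F(x))^2$. By Cauchy–Schwarz, its complement contributes $O(e^{-d/2})$. ∎

### A.4 From Gaussian Fields to Lower Bounds

For $\ell>0$, let $G(x)=\sqrt d\,F(x/\ell)$. Its covariance operator $K_\ell$ on $L^2(\rho)$ has kernel $e^{-|x-y|^2/2\ell^2}$ and trace one.

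**Lemma 6.** *Let $v>0$, and let $h$ be a random function, measurable with respect to $F$, such that $\sqrt v\,h\in\mathcal C^\alpha$ and $\mathbb E\|h-G\|_\rho^2\le\delta^2\le1$. Let $0\preceq K'\preceq K_\ell$.*

*(i) If $\varepsilon>0$, then*
$$\sqrt{R_\alpha/v}\ge\big(\operatorname{tr}K'-4nv\|K'\|/\varepsilon^2\big)_+^{1/2}-\delta.$$

*(ii) Write $J=(G,DG,D^2G)$. Suppose that a fixed measurable map $\Phi$ satisfies $\mathbb P(h(x)\ne\Phi(J(x)))\le\eta/n$ for every $x$. Then, for every $\varepsilon\ge0$,*
$$\sqrt{R_\alpha/v}\ge\big(\operatorname{tr}K'-4d^2n\|K'\|-\sqrt{3\eta}\big)_+^{1/2}-\delta.$$

*Proof.* Draw the target $f^*=\sqrt v\,h$. Given an estimator $f_n$, put $\hat h=f_n/\sqrt v$. The worst-case risk dominates the average risk. By the triangle inequality, it suffices to bound $\mathbb E\|G-\hat h\|_\rho^2$ from below by the expressions in parentheses.

(i) Mutual information is at most the average Kullback–Leibler divergence to any fixed law. Taking the law of the data when $f^*=0$ gives
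$$I(F;\mathcal D_n)\le\frac{nv}{2\varepsilon^2}\,\mathbb E\|h\|_\rho^2\le\frac{2nv}{\varepsilon^2}.$$
Let $\mu_i\ge\mu_i'$ be the ordered eigenvalues of $K_\ell$ and $K'$. The coordinates $G_i\sim\mathcal N(0,\mu_i)$ of $G$ in an eigenbasis of $K_\ell$ are independent. Hence the numbers $I_i=I(G_i;\mathcal D_n)$ sum to at most $I(F;\mathcal D_n)$. By the rate–distortion bound,
$$\mathbb E\|G-\hat h\|_\rho^2\ge\sum_i\mu_i'e^{-2I_i}\ge\operatorname{tr}K'-2\|K'\|\sum_iI_i.$$

(ii) Let $\tilde h$ be computed like $\hat h$, with $\Phi(J(X_i))$ in place of $h(X_i)$. The two estimates coincide with probability at least $1-\eta$.

Condition on the inputs and the noise. The vectors $J(X_i)$ consist of at most $3d^2n$ linear functionals of $G$. Thus $G=\bar G+Z$, where $\bar G$ is a linear function of these functionals, with values in a subspace $V$ of dimension at most $3d^2n$, and $Z$ is independent of them.

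Let $P$ project onto the orthogonal complement of $V+\mathbb R\tilde h$. Then $\|G-\tilde h\|_\rho\ge\|PG\|_\rho$ and $PG=PZ$. Since $P$ is conditionally independent of $Z$ and annihilates $V$,
$$\mathbb E\|PG\|_\rho^2=\mathbb E\operatorname{tr}(PK_\ell P)\ge\operatorname{tr}K'-4d^2n\|K'\|.$$
Finally, $\mathbb E\|PG\|_\rho^4\le\mathbb E\|G\|_\rho^4\le3$. Discarding the event $\tilde h\ne\hat h$ therefore costs at most $\sqrt{3\eta}$. ∎

### A.5 Spectrum of the Gaussian Kernel

**Lemma 7.**

*(a) For all $\ell>0$, we have $\|K_\ell\|\le(2\ell)^d$.*

*(b) If $\ell^2=d/(9m)$ for an integer $m\ge1$, there is $0\preceq K'\preceq K_\ell$ with $\operatorname{tr}K'\ge1/8$ and $\|K'\|\le(600m/d)^{m/2}$.*

*(c) Let $\mathcal X$ be the ball, fix $\tau>0$, and let $d,m\to\infty$ with $d/\ell^2=(1+\tau)\lambda_m$. There are operators $0\preceq K'\preceq K_\ell$ with $\operatorname{tr}K'\to1$ and $\|K'\|\le\binom{m+d-2}m^{-1}$.*

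*Proof.* (a) Both domains contain $[-1,1]^d$, so $\rho$ has density at most $2^{-d}$. Schur's test gives $\|K_\ell\|\le2^{-d}(2\pi\ell^2)^{d/2}\le(2\ell)^d$.

(b) Take the kernel
$$K'(x,y)=e^{-(|x|^2+|y|^2)/2\ell^2}\sum_{r\ge m}\frac{\langle x,y\rangle^r}{\ell^{2r}r!}.$$
Every term of the full series is a positive semidefinite kernel, so $0\preceq K'\preceq K_\ell$.

The value $K'(x,x)$ is the probability that a Poisson variable of mean $|x|^2/\ell^2$ is at least $m$. This is at least $1/2$ when $|x|^2\ge d/9$, because a Poisson law of integer mean has that mean as its median. Since $|X|^2\le d$ and $\mathbb E|X|^2\ge d/3$, we have $\mathbb P(|X|^2\ge d/9)\ge1/4$. Thus $\operatorname{tr}K'\ge1/8$.

The inequality $|\sum_{r\ge m}z^r/r!|\le|z|^me^{|z|}/m!$ gives $|K'(x,y)|\le(9e|\langle x,y\rangle|/d)^m$. Moreover, for a unit vector $u$,
$$\mathbb E\langle X,u\rangle^{2m}\le(2m-1)!!\le m^m.$$
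On the cube, this follows by expanding and comparing the moments of each coordinate with Gaussian moments. On the ball, it follows from rotation invariance and $|X|^{2m}\le d^m\le\mathbb E|\gamma|^{2m}$. Hence
$$\|K'\|\le\|K'\|_{\rm HS}\le(9e/d)^m(dm)^{m/2}\le(600m/d)^{m/2}.$$

(c) Let $Q$ project onto the functions whose restriction to each centered sphere contains only spherical harmonics of degree at least $m$. The operator $K_\ell$ commutes with the orthogonal group, hence with $Q$. Set $K'=K_\ell Q$.

An eigenspace of $K'$ with nonzero eigenvalue is invariant under the orthogonal group. It therefore contains a copy of the irreducible space of harmonics of some degree $j\ge m$, whose dimension is at least $\binom{m+d-2}m$. Since $\operatorname{tr}K'\le1$, the norm bound follows.

On the sphere of radius $r$, the kernel equals $e^{-s(1-t)}$, where $s=r^2/\ell^2$ and $t$ is the cosine of the angle between its arguments. Expand it as $\sum_j\pi_j(r)P_j(t)$ in Gegenbauer polynomials normalized by $P_j(1)=1$. The coefficient $\pi_j(r)$ is the expected squared norm of the degree-$j$ component of $G$ on this sphere. So $\pi(r)$ is a probability distribution, and
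$$\operatorname{tr}K'=\mathbb E\sum_{j\ge m}\pi_j(|X|).$$

The operator $(1-t^2)\partial_t^2-(d-1)t\partial_t$ multiplies $P_j$ by $-\Xi_j$, where $\Xi_j=j(j+d-2)$. Applying it once and twice, and evaluating at $t=1$, gives
$$\sum_j\pi_j\Xi_j=(d-1)s,\qquad\sum_j\pi_j\Xi_j^2=(d-1)\big((d+1)s^2+(d-1)s\big).$$
The variance of $\Xi$ divided by its squared mean is thus $2/(d-1)+1/s$.

Now $|X|^2/d\to1$ in probability and $\lambda_m\to\infty$. By Chebyshev's inequality, $\Xi/(d\lambda_m)\to1+\tau$ in probability. Since $j<m$ implies $\Xi_j\le d\lambda_m$, we obtain $\operatorname{tr}K'\to1$. ∎

## B Proofs of the Minimax Theorems

### B.1 Choice of Degrees

Write $L=\log n$. For $L\le d$, put $\kappa=L/\log(ed/L)$. This quantity increases with $L$, and it satisfies $\kappa\le L$ and $\kappa\log(ed/\kappa)\le2L$. We use four elementary estimates.

**(D1)** If $L\le d$ and $\kappa$ exceeds a universal constant $\kappa_0\ge40$, then $k=\lfloor\kappa/20\rfloor$ satisfies $dN_k/n\le n^{-1/2}/d$. Indeed,
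$$\log N_k\le k\log(2ed/k)\le\tfrac\kappa{20}\log(40ed/\kappa)\le0.29L,$$
while $\log d\le L/\kappa+\log L\le L/10$ for large $\kappa_0$.

**(D2)** If $t\ge240$, then $k=\lfloor td/60\rfloor$ satisfies $k\ge td/120\ge2d$ and $N_k\le(2ek/d)^d\le(t/11)^d$. Consequently,
$$dN_k\le e^{-d}t^d/d,\qquad\lambda_r\ge t^2d/240^2\quad\text{for all }r\ge k/2.$$

**(D3)** If $L\le10^{-8}d$, then $m=\lceil4\kappa\rceil$ satisfies $m\le6L$ and $d/(600m)\ge(ed/L)^{1/2}$. The operator of Lemma 7(b) therefore has $\|K'\|\le1/n$.

**(D4)** For $n=\lfloor e^d\rfloor$, we have $d/2\le L\le d$ and $\kappa\ge d/4$.

### B.2 Proof of Theorem 1

Constants may depend on $\alpha$ and $\varepsilon$.

**Upper bound.** Let $L\le d$. If $\kappa\le\kappa_0$, use $R_1\le2+\varepsilon^2$. Otherwise, Proposition 4 with $j=1$ and (D1) give $R_1\le1/k+C/d\le C'/\kappa$.

Let $L>d$, and put $t=n^{1/(2\alpha+d)}$, so that $t^d/n=t^{-2\alpha}$. If $t\ge240\alpha$, the degree in (D2) is at least $2\alpha$. Proposition 4 with $j=\alpha$ gives
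$$R_\alpha\le Cd^{\alpha-1}(t^2d)^{-\alpha}+Ct^{-2\alpha}/d\le C't^{-2\alpha}/d.$$
If $t<240\alpha$, monotonicity in $n$ and (D4) give $R_\alpha\le C/d\le C't^{-2\alpha}/d$.

**Lower bound.** Apply Theorem 3 with $A=10$, and put $h=\sqrt d\,F^\flat(\cdot/\ell)$. By Cauchy–Schwarz,
$$\mathbb E\|h-G\|_\rho^2\le\sqrt3\,e^{-5}\le1/64.$$
Set $c_0=\min(M^{-2},\varepsilon^2/64)$ and $v=c_0\min(\ell^2,\ell^{2\alpha})/d$. Then $\sqrt v\,h\in\mathcal C^\alpha$, and Lemma 6(i) shows that
$$\operatorname{tr}K'\ge1/8\quad\text{and}\quad nv\|K'\|\le\varepsilon^2/64\quad\Longrightarrow\quad R_\alpha\ge v/64.\tag{7}$$

First take $\ell=\frac12n^{-1/(2\alpha+d)}$ and $K'=K_\ell$. Lemma 7(a) verifies the conditions of (7), so
$$R_\alpha\ge\frac cd\,n^{-2\alpha/(2\alpha+d)}$$
for all $n$ and $d$. This proves the lower bound for $L>d$. It also covers $10^{-8}d<L\le d$, where $\kappa\asymp d$.

For $L\le10^{-8}d$, take $m$ from (D3), $\ell^2=d/(9m)\ge1$, and $K'$ from Lemma 7(b). Now $v=c_0/(9m)$, and (7) gives $R_\alpha\ge c/m\ge c'\min(1,1/\kappa)$.

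The last assertion of the theorem holds because $\frac{2\alpha}{2\alpha+d}-\frac2{2+d}\asymp\frac1d$ for fixed $\alpha\ge2$. ∎

### B.3 Proof of Theorem 2

Suppose that $d\to\infty$, $L/\log d\to\infty$ and $L\le\theta d$, for any fixed $\theta$. From
$$(1+k/d)^d\le N_k\le n<N_{k+1}\le(d+1)^{k+1}$$
we get $k\to\infty$ and $k/d\le e^\theta-1$. In particular, $\lambda_k=O(d)$.

Fix $\tau\in(0,1/2)$, and put $k_-=\lfloor(1-\tau)k\rfloor$ and $k_+=\lceil(1+\tau)k\rceil+1$. Eventually $k_+\le2k$. Since $N_r/N_{r-1}=1+d/r$, both $n/N_{k_-}$ and $N_{k_+}/n$ are at least $(1+d/(2k))^{\tau k}$. This expression increases with $k$, and $k\to\infty$. Both ratios therefore grow faster than every power of $d$.

**Upper bounds.** Apply Proposition 4 with degree $k_-$ and $j=1,2$. Its second term is $o(1/d)$. Letting $\tau\to0$ gives
$$R_1\le\frac{1+o(1)}{\lambda_k},\qquad R_2\le(1+o(1))\frac d{\lambda_k^2}.\tag{8}$$

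**Lower bound.** Apply Theorem 3 with $A=\max(2,\theta+1)$. Set
$$v^{-1}=(1+\tau)\lambda_{k_+},\qquad\ell^2=dv,\qquad h=\sqrt d\,F^\sharp(\cdot/\ell).$$
The function $\sqrt v\,h=\ell F^\sharp(\cdot/\ell)$ has gradient at most one, and its $j$-th derivative is at most $M\ell^{1-j}$. It always belongs to $\mathcal C^1$, and it belongs to $\mathcal C^\alpha$ if $\ell\ge M$.

We have $\ell^{-2}\le6\lambda_k/d\le6e^\theta(e^\theta-1)$. Hence $\ell\ge M$ for $\theta=\theta_\alpha$, provided that $\theta_\alpha\in(0,1]$ is chosen with
$$6e^{\theta_\alpha}(e^{\theta_\alpha}-1)\le M(\alpha,2)^{-2}.$$

By Theorem 3, Lemma 6(ii) applies with $\delta^2=M/d$ and $\eta=ne^{-Ad}\le e^{-d}$. Take $K'$ from Lemma 7(c) with $m=k_+$. Since $k_+=O(d)$, we have $\binom{k_++d-2}{k_+}\asymp N_{k_+}$, so $d^2n\|K'\|\to0$. The risk is therefore at least $(1-o(1))v$.

Letting $\tau\to0$ and using (8), we obtain $R_1\sim1/\lambda_k$ for every fixed $\theta$, and $R_\alpha\sim1/\lambda_k$ for $\theta=\theta_\alpha$.

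**Converse.** If $n=\lfloor e^{\theta d}\rfloor$, Stirling's formula gives $k/d\to u$, where
$$(1+u)\log(1+u)-u\log u=\theta.$$
By (8), $\limsup R_2/R_1\le1/(u(1+u))$. This is less than one when $u>(\sqrt5-1)/2$, that is, when
$$\theta>\sqrt5\,\log\frac{1+\sqrt5}2=1.076\ldots$$
This number is smaller than $\log3$. ∎

### B.4 Proof of Theorem 5

**Part (i).** Take $c\le10^{-8}$. Since $T\le d$, (D3) applies. Let $m=\lceil4\kappa\rceil$ and $\ell^2=d/(9m)$.

From $ed/T\ge\sqrt{ea}$ we get $\kappa\le2cd/a$, and hence $ma/d\le8c+2/\sqrt d$. Also, $d\ge(\log2)/c$. By decreasing $c$, we may therefore assume that $d$ and $\ell^2/a$ exceed any given universal constant.

The set $\mathcal X/\ell$ lies in a ball of radius $3\sqrt m$, which is covered by $(7\sqrt m)^d$ unit balls. Let $V_j=\sup_{\mathcal X/\ell}\|D^jF\|$. By (2), (3), Borell–TIS and a union bound,
$$\mathbb EV_j\le7(j+1)^{j/2+1}+Cj^{j/2}\sqrt{\log(em)},$$
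with $C$ universal. Apply Markov's inequality with failure probability $2^{-j}e^{-10}$ for each $j\ge1$. We obtain an event $\Omega$ of probability at least $1-e^{-10}$ on which
$$V_j\le\Lambda(C_1\sqrt j)^{j-1}\quad\text{for all }j\ge1,\qquad\Lambda=C_1\sqrt{\log(em)},$$
for a universal constant $C_1\ge2$.

Set
$$\phi=\frac\ell{2\Lambda}F(\cdot/\ell)\mathbf 1_\Omega=\sqrt{v_0}\,G\mathbf 1_\Omega,\qquad v_0=\frac1{36m\Lambda^2}.$$
Since $\ell^2/a$ is large, $\|D^j\phi\|\le\frac12e^{-3(j-1)}$ on $\mathcal X$ for $1\le j\le a$.

If $\alpha=a$, put $\psi=\phi$, which belongs to $\mathcal C^\alpha$. Otherwise $a=\lceil\sqrt d\,\rceil$, and we let $\psi$ be the Taylor polynomial of $\phi$ at the origin of degree $a-1$. For $0\le j<a$, Taylor's formula gives, on $\mathcal X$,
$$\|D^j(\phi-\psi)\|\le\frac12e^{-3(a-1)}\frac{(\sqrt d)^{a-j}}{(a-j)!}\le e^{3-2\sqrt d}.$$
All derivatives of $\psi$ of order at least $a$ vanish, so $\psi\in\mathcal C^\infty$ for large $d$.

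In both cases, $h=\psi/\sqrt{v_0}$ satisfies
$$\big(\mathbb E\|h-G\|_\rho^2\big)^{1/2}\le(\sqrt3\,e^{-5})^{1/2}+e^{3-2\sqrt d}/\sqrt{v_0}\le1/8$$
for large $d$, because $m\le d$. Apply Lemma 6(i) with $v=\min(1,\varepsilon^2)v_0$ and the operator of (D3). As in (7),
$$R_\alpha\ge\frac v{64}\ge\frac{c'}{m\log(em)}.$$
Theorem 1 gives $R_1\le C/m$. Since $m\le6\log n$, part (i) follows.

**Part (ii).** Let $C_0$ be a large universal constant, and assume $L\ge C_0T$. For bounded $a$, the claim follows from $R_\alpha\le R_1$ by enlarging $C$. We may thus assume that $a$ is large enough to have $C_0T\le d/2$. We apply Proposition 4 with $j=a\le d$.

Suppose first that $L\le d$. Then $\kappa\ge C_0d/a\ge C_0a/4$. For large $C_0$, the degree of (D1) satisfies $k\ge2a$ and $k/2\ge3e^2d/a$. Using $\lambda_r\ge r$ and $L\ge2a$,
$$R_\alpha\le\frac1k\Big(\frac{3ed}{ak/2}\Big)^{a-1}+\frac C{d\sqrt n}\le\frac{C'e^{-a}}\kappa.\tag{9}$$
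Theorem 1 gives $R_1\asymp1/\kappa$, which proves the claim in this range.

Suppose now that $L>d$, and put $t=n^{1/(2+d)}$, so that $R_1\asymp t^{-2}/d$. If $t$ exceeds a large universal constant, the degree of (D2) satisfies $k\ge2a$ and $\lambda_r\ge3e^2d$ for $r\ge k/2$. Therefore
$$R_\alpha\le\frac{e^{1-a}}{\lambda_k}+\frac{Ce^{-d}t^{-2}}d\le\frac{C'e^{-a}t^{-2}}d.$$
If $t$ is below that constant, apply (9) at the sample size $\lfloor e^d\rfloor$. This is allowed by (D4) and $C_0T\le d/2$. Monotonicity in $n$ then gives $R_\alpha\le Ce^{-a}/d\le C'e^{-a}R_1$. ∎
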